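\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Block-wise Identification of Nonstationary Time Series\\ via Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster facing unobserved changes of environment needs to know which latent variables those changes affect. Li et al.\ (2024) show that, when the environments form a hidden Markov chain, the stationary and nonstationary latent variables are block-wise identifiable. Their proof differentiates a change-of-variables formula twice and imports a second argument from domain adaptation. We give a short, self-contained proof that never differentiates the mixing functions or the estimated densities. Specifically, the likelihood ratio of two histories with the same last observation depends only on the nonstationary block, and these ratios identify that block. A single threshold set then identifies the stationary block. We also observe that the original assumption on the variability of environments cannot hold as written. Our proof does not exploit this defect. It works unchanged under a weaker assumption, which we verify for a Gaussian model in every dimension.
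\end{abstract}

\section{Introduction}

Many time series combine stable dynamics with effects of an environment that switches at unknown times. A model can adapt to the switches and keep the dynamics only if it can tell the two apart. This raises a question of identifiability: does the distribution of the observations determine the split?

Existing answers fall into two groups. In the first, the environment is observed, and one compares distributions across environments \citep{hm16,kong22,sf25}. In the second, the environment is hidden and follows a Markov chain \citep{hh20,song23}. The main theorem of \citet[Theorem 3.1]{li24} belongs to the second group. It separates a stationary block from a nonstationary block, and their later results on environments and components build on it. Appendix~\ref{app:related} discusses related work.

The idea behind that theorem is simple: given the previous step, only the nonstationary block remembers the step before it. Its proof is less direct. It expands mixed second derivatives of a log-density identity to show that one block of a Jacobian vanishes. For the other block, it refers to three steps of a proof by \citet{kong22}, written for observed domains.

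We use the same idea, but divide where the original proof differentiates. Specifically, we fix the previous step, change the step before it, and take the ratio of the two conditional laws of the present. The stationary factor cancels. The ratio does not depend on the choice of coordinates, so no Jacobian appears. This identifies the nonstationary block. The estimated stationary block is then independent of the true nonstationary process, and thresholding one of its coordinates finishes the proof. The complete argument is in Appendix~\ref{app:main}.

\section{Problem Setup}\label{sec:setup}

\subsection{Data Generation Process}

We write $s_t$ and $y_t$ for the stationary and nonstationary variables, which \citet{li24} call $\mathbf z^s_t$ and $\mathbf z^e_t$. They take values in connected open sets $S\subseteq\R^{n_s}$ and $Y\subseteq\R^{n_e}$, where $n_s,n_e\ge1$. Put $z_t=(s_t,y_t)$ and $Z=S\times Y$. The model is
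\begin{equation}\label{eq:model}
x_t=g(z_t),\qquad
s_{t,i}=f^s_i(s_{t-1},\varepsilon^s_{t,i}),\qquad
y_{t,j}=f^e_j(e_t,\varepsilon^e_{t,j}).
\end{equation}
Here $(e_t)$ is a finite Markov chain, and $g$ is a homeomorphism onto the observation space. The chain, the initial stationary state and the noises are mutually independent.

Fix three consecutive times $t-2,t-1,t$ and rename them $1,2,3$. We use only two consequences of (\ref{eq:model}). First, $s_{1:3}$ is independent of $y_{1:3}$. Second,
\begin{equation}\label{eq:factor}
p(z_3\mid z_2,z_1)=k(s_3\mid s_2)\,q(y_3\mid y_2,y_1),
\end{equation}
where $k$ and $q$ are the conditional densities of the two blocks.

\subsection{Identifying the Two Blocks}

An \emph{estimated model} is a second model of the form (\ref{eq:model}), marked with hats. It has the same block dimensions, the same observation space and the same law of $x_{1:3}$. The map
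\[
h=(h^s,h^e)=\hat g^{-1}\circ g:\ S\times Y\to\hat S\times\hat Y
\]
is a homeomorphism, and we may take $\hat z_i=h(z_i)$ for $i=1,2,3$.

The nonstationary variables are \emph{block-wise identifiable} if, for every estimated model, $h^e(s,y)=c(y)$ for a homeomorphism $c:Y\to\hat Y$. The stationary variables are block-wise identifiable if $h^s(s,y)=b(s)$ for a homeomorphism $b:S\to\hat S$. For differentiable $h$, these statements give the block-diagonal Jacobian of \citet{li24}.

A \emph{cylinder} is a set $B\times Y$ with $B\subseteq S$. An \emph{almost cylinder} is a set that differs from a cylinder by a Lebesgue null set. All sets are Borel.

\section{Identification of Latent Variables}

We first state the theorem of \citet{li24}, together with a strengthening that the same proof gives (Theorem~\ref{thm:main}). We then show why the strengthening is needed (Proposition~\ref{prop:empty}) and that its assumptions can be met (Proposition~\ref{prop:example}). The proof of the theorem uses neither proposition.

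\subsection{Block-wise Identification}

\begin{theorem}\label{thm:main}
\textbf{(Block-wise identifiability of $y_t$ and $s_t$.)} In the setting of Section~\ref{sec:setup}, assume the following.
\begin{itemize}
\item A1 (\textbf{Smooth and Positive Density}). In both models, the densities $p(z_1,z_2)$, $k$ and $q$ are positive and continuous. The true $q$ is $C^2$.
\item A2 (\textbf{Variability of Historical Information}). For each $y_3\in Y$, the only $v\in\R^{n_e}$ satisfying
\[
\sum_{j=1}^{n_e}v_j\,\frac{\partial^2\log q(y_3\mid y_2,y_1)}{\partial y_{3,j}\,\partial y_{1,l}}=0
\qquad\text{for all } l,\ y_2,\ y_1
\]
is $v=0$.
\item A3 (\textbf{Variability of Environments}). There are values $u_1,u_2$ of $u=(y_2,y_1)$ such that $\Prob(z_3\in A\mid u_1)\ne\Prob(z_3\in A\mid u_2)$ whenever $A\subseteq Z$ has positive probability and is not a cylinder.
\end{itemize}
Then $y_t$ and $s_t$ are block-wise identifiable. Moreover, A1 and A2 suffice for $y_t$, and for $s_t$ one may replace A3 by the following weaker assumption.
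\begin{itemize}
\item A3$^*$ (\textbf{Two-step Variability}). If $A\subseteq Z$ is not an almost cylinder, then the pair $(\one_A(z_2),\one_A(z_3))$ is not independent of $y_{1:3}$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof Sketch.} First, by (\ref{eq:factor}), the likelihood ratio of two histories that share $z_2$ is both a function of $y_3$ and a function of $\hat y_3$. Second, A2 says that these ratios supply local coordinates on $Y$. By connectedness, $y$ and $\hat y$ then have the same level sets. Finally, if a coordinate $h^s_i$ depended on $y$, a set $\{h^s_i>\theta\}$ would violate A3$^*$, and hence A3. Appendix~\ref{app:main} gives the details.

\subsection{Satisfiability of the Variability Assumptions}

\begin{proposition}\label{prop:empty}
\textbf{(A3 cannot hold.)} Under (\ref{eq:model}) and A1, there is a set $A$ that is not an almost cylinder and has $\Prob(z_3\in A\mid u)=1/2$ for every $u$.
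\end{proposition}

\noindent\textbf{Proof Sketch.} Take a two-by-two checkerboard whose stationary side is cut at a median. See Appendix~\ref{app:empty}.

\medskip
Read literally, the original statement is therefore vacuously true. A proof of it is informative only if it also works under assumptions that some model satisfies. The next result shows that ours does. It also shows that the third assumption cannot simply be dropped.

\begin{proposition}\label{prop:example}
\textbf{(A Gaussian model.)} Let $0<\lambda<1$ and $0\le\rho<1$. Let the coordinates of $e_t\in\{\pm1\}^{n_e}$ be independent stationary Markov chains, each keeping its sign with probability $(1+\lambda)/2$. With standard Gaussian noises and a standard Gaussian initial stationary state, let
\[
y_t=e_t+\varepsilon^e_t,\qquad s_t=\rho\,s_{t-1}+\sqrt{1-\rho^2}\,\varepsilon^s_t .
\]
\begin{itemize}
\item[(a)] This model satisfies A1 and A2.
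\item[(b)] If $\rho>0$, it satisfies A3$^*$.
\item[(c)] If $\rho=0$ and $n_s=2$, then $s_t$ is not block-wise identifiable.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof Sketch.} Part (a) follows from a closed form for $q$. Part (b) holds because the Gaussian transition operator is strictly positive definite. For (c), rotate $s_t$ by an angle that depends on $y_t$. See Appendix~\ref{app:example}.

\subsection{Comparison with the Existing Proof}

\begin{table}[ht]
\centering
\caption{What the two proofs use.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{li24} & This paper\\
\midrule
Derivatives of $h$ & Jacobian, gradient of its log-determinant & None\\
Derivatives of estimated densities & Second order & None\\
Stationary block & Three steps from \citet{kong22} & One threshold set\\
Third assumption & A3 & A3 or A3$^*$\\
\bottomrule
\end{tabular}
\end{table}

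The original proof is the only earlier proof of this theorem that we know, and Table~\ref{tab:compare} compares it with ours. Besides removing the Jacobian calculation, our order of argument settles a point that the citation of \citet{kong22} leaves implicit. Their argument needs the estimated invariant block to have the same law in every domain. With observed domains this is part of the model. Here the ``domain'' $u$ is latent, and the invariance follows once the nonstationary block has been identified.

\subsection{Discussion of Assumptions}

\textbf{Smooth and Positive Density.} The original proof differentiates $h$ and the log-densities of both models, so it uses more regularity than A1 asks for. It also uses equal block dimensions. Connectedness is implicit in its passage from vanishing derivatives to block-wise identifiability.

\medskip\noindent
\textbf{Variability of Historical Information.} We state A2 as the original proof uses it: a homogeneous linear system has only the zero solution. In particular, A2 holds if for each $y_3$ the matrix of mixed derivatives is nonsingular at some history. The printed formula differentiates in $z^s_{t-2,l}$, on which $q$ does not depend. We read this as $z^e_{t-2,l}$, as the text of that proof does.

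\medskip\noindent
\textbf{Variability of Environments.} A3 asks that the nonstationary process affect how often $z_t$ visits $A$. Under A3$^*$ it is enough that it affects the joint law of two consecutive visits. The second time step lets the stationary dynamics detect checkerboards.

\medskip\noindent
\textbf{Time Lag.} \citet{li24} write their transition with a general lag, but their theorem concerns the process in which $s_t$ is independent of $z_{t-2}$ given $z_{t-1}$. Their proof starts from the factorization (\ref{eq:factor}), as ours does.

\section{Conclusion}

Block-wise identifiability under hidden Markov environments follows from one identity between likelihood ratios, a connectedness argument and one threshold set. The proof covers mixing functions that are only homeomorphisms. It also replaces an unsatisfiable assumption by a weaker one that a standard model satisfies.

\section{Impact Statement}

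This work is theoretical. It concerns models that match the data distribution exactly, and it gives no guarantee for finite samples or for a particular training procedure.

\appendix

\section{Related Works}\label{app:related}

\textbf{Nonstationary Time Series.} \citet{hh20}, \citet{song23} and \citet{br26} study identifiability under hidden regimes. The two-block model, the theorem under A1--A3, and the idea of separating the blocks by their dependence on $z_{t-2}$ are due to \citet{li24}. \citet{cai25} use a related Jacobian argument for a model with unknown interventions.

\medskip\noindent
\textbf{Identifiability of Changing Variables.} Describing a statistic by the level sets of likelihood ratios is the classical construction of a minimal sufficient statistic \citep{ls50}. Density ratios also underlie contrastive nonlinear ICA \citep{hm16,hst19}, and \citet{st21} use them to separate a nonlinear subspace from nuisance variables. \citet{li23} identify a changing subspace from differences of scores across observed domains. Steps 1 and 2 below apply these ideas with $z_{t-2}$ as the parameter.

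\medskip\noindent
\textbf{Identifiability of Invariant Variables.} A3 is a form of the domain variability assumption of \citet{kong22}, which \citet{sf25} and \citet{tim26} also use. Testing it on preimages under the estimated invariant block is the idea of \citet{kong22}, and Step 3 is a short version of that idea. \citet{tim24} note that quantifying over all sets may be stringent, and they restrict the sets for linear mixtures. We have not seen Proposition~\ref{prop:empty} in this literature, but its mechanism is the familiar non-uniqueness of maximal ancillary statistics \citep{basu59}. The rotation in Proposition~\ref{prop:example}(c) is a standard kind of counterexample in nonlinear ICA \citep{hp99}.

\section{Identification Guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Besides the inverse function theorem, we use two textbook facts.
\begin{itemize}
\item \emph{Scheff\'e's lemma.} Probability densities that converge pointwise to a probability density converge in total variation. By A1, the conditional laws below are therefore continuous in the conditioning value.
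\item \emph{Invariance of domain} \citep[Theorem 2B.3]{hatcher}. A continuous injection from an open subset of $\R^n$ into $\R^n$ has open image. When $h$ is a diffeomorphism, as in \citet{li24}, the inverse function theorem serves instead.
\end{itemize}

\begin{proof}
\textbf{Step 1: the two models have the same likelihood ratios.}
Let $P_w$ be the law of $z_3$ given the history $w=(z_2,z_1)$. The map $h$ sends $P_w$ to the estimated conditional law $\hat P_{\hat w}$, where $\hat w=(h(z_2),h(z_1))$. This holds for almost every $w$ because $\hat z_i=h(z_i)$, and then for every $w$ by continuity.

Take two histories $w=(z_2,z_1)$ and $w'=(z_2,z_1')$. They share $s_2$ and $\hat s_2$, so the stationary factor in (\ref{eq:factor}) cancels in both models:
\[
\frac{dP_w}{dP_{w'}}(s,y)=\frac{q(y\mid y_2,y_1)}{q(y\mid y_2,y_1')}=:r(y),
\qquad
\frac{d\hat P_{\hat w}}{d\hat P_{\hat w'}}(\hat s,\hat y)
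=\frac{\hat q(\hat y\mid\hat y_2,\hat y_1)}{\hat q(\hat y\mid\hat y_2,\hat y_1')}=:\hat r(\hat y).
\]
A bimeasurable bijection preserves Radon--Nikodym derivatives. Hence
\begin{equation}\label{eq:ratio}
r(y)=\hat r\bigl(h^e(s,y)\bigr)
\end{equation}
almost everywhere on $Z$, and so everywhere by continuity.

\medskip\noindent
\textbf{Step 2: the nonstationary block.}
At each $y\in Y$, the gradients $\nabla\log r(y)$ of these ratios span $\R^{n_e}$. Indeed, if $v$ is orthogonal to all of them, then $v\cdot\nabla_y\log q(y\mid y_2,y_1)$ does not depend on $y_1$, so $v=0$ by A2. By the inverse function theorem, some $n_e$ of the ratios form an injective map near $y$.

Call $S\times\{y\}$ a \emph{true slice} and $h^{-1}(\hat S\times\{\hat y\})$ an \emph{estimated slice}. Each family partitions $Z$ into connected sets. On an estimated slice every ratio is constant by (\ref{eq:ratio}), so the coordinate $y$ is locally constant, and hence constant. Thus each estimated slice lies in a true slice. It is open there by invariance of domain, since $S$ and $\hat S$ both have dimension $n_s$. A connected set cannot be split into two or more disjoint nonempty open sets, so the two partitions coincide.

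This says that $h^e(s,y)=c(y)$ for a bijection $c:Y\to\hat Y$. Both $c$ and $c^{-1}$ are continuous, being the second components of $h$ and $h^{-1}$.

\medskip\noindent
\textbf{Step 3: the stationary block.}
First, A3 implies A3$^*$. If $A$ is not an almost cylinder, then it is neither null nor a cylinder. Since $p(z_3\mid u)=p(s_3)\,q(y_3\mid u)$, the function $u\mapsto\Prob(z_3\in A\mid u)$ is continuous, and by A3 it is not constant. As $u$ has a positive density, $\one_A(z_3)$ is not independent of $u$.

Now assume A3$^*$. The variables $\hat s_{1:3}$ are independent of $\hat y_{1:3}$, and therefore of $y_{1:3}$ by Step 2. Suppose that $h^s$ depends on $y$. Then $h^s_i(s,y)>\theta>h^s_i(s,y')$ for some $i,s,y,y'$ and $\theta\in\R$. Put
\[
A=\{z\in Z: h^s_i(z)>\theta\}.
\]
By continuity, $A$ contains $N\times V$ and misses $N\times V'$ for some neighbourhoods $N,V,V'$ of $s,y,y'$. So $A$ is not an almost cylinder. But $(\one_A(z_2),\one_A(z_3))$ is a function of $(\hat s_2,\hat s_3)$, so it is independent of $y_{1:3}$. This contradicts A3$^*$.

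Hence $h(s,y)=(b(s),c(y))$, and $b$ is a homeomorphism because $h$ is.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:empty}}\label{app:empty}

\begin{proof}
Cut $S$ at a median of the first coordinate of $s_3$ to obtain $B$ with $\Prob(s_3\in B)=1/2$. Choose $C\subseteq Y$ such that $C$ and $Y\setminus C$ both have positive measure. Put
\[
A=(B\times C)\cup\bigl((S\setminus B)\times(Y\setminus C)\bigr).
\]
For each $s$, the section of $A$ is $C$ or $Y\setminus C$, so $A$ is not an almost cylinder. Since $s_3$ is independent of $y_{1:3}$, for every $u$ we have
\[
\Prob(z_3\in A\mid u)=\tfrac12\,\Prob(y_3\in C\mid u)+\tfrac12\,\Prob(y_3\notin C\mid u)=\tfrac12 .\qedhere
\]
\end{proof}

One set works for all $u$, so A3 would still fail if $u_1$ and $u_2$ were allowed to depend on $A$.

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
(a) The joint densities are finite mixtures of nondegenerate Gaussians, which gives A1. For A2, first let $n_e=1$. Given $e=\pm1$, the density of $y$ is $m(y)(1+e\tanh y)$, where $m$ is the average of the two Gaussian densities. The odd moments of $(e_1,e_2,e_3)$ vanish, and $\E[e_ie_j]=\lambda^{|i-j|}$. With $a_i=\tanh y_i$, this gives
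\[
q(y_3\mid y_2,y_1)=m(y_3)\,
\frac{1+\lambda a_1a_2+\lambda a_2a_3+\lambda^2a_1a_3}{1+\lambda a_1a_2}.
\]
At $y_1=y_2=0$, the mixed derivative in A2 equals $\lambda^2/\cosh^2y_3>0$. For general $n_e$ the coordinates are independent. The matrix of mixed derivatives at $y_1=y_2=0$ is then diagonal with positive diagonal entries, which gives A2.

(b) Suppose that $(\one_A(z_2),\one_A(z_3))$ is independent of $y_{1:3}$. The function
\[
F(y,y')=\E\bigl[\one_A(s_2,y)\,\one_A(s_3,y')\bigr]
\]
is a version of $\Prob(z_2\in A,\ z_3\in A\mid y_2=y,\ y_3=y')$, so it is constant almost everywhere. For nondegenerate boxes $C,C'\subset\R^{n_e}$ with rational corners, put
\[
\varphi=\frac{\one_C}{|C|}-\frac{\one_{C'}}{|C'|},
\qquad
f(s)=\int\one_A(s,y)\,\varphi(y)\,dy .
\]
Since $\int\varphi=0$, Fubini's theorem gives
\[
\E[f(s_2)f(s_3)]=\iint F(y,y')\,\varphi(y)\,\varphi(y')\,dy\,dy'=0 .
\]
The vectors $s_2,s_3$ are $\rho$-correlated standard Gaussians. For such a pair and any square-integrable $f$, one has $\E[f(s_2)f(s_3)]=\sum_\alpha\rho^{|\alpha|}f_\alpha^2$, where the $f_\alpha$ are the coefficients of $f$ in the orthonormal Hermite basis \citep[Section 11.2]{od14}. As $\rho>0$, it follows that $f=0$ almost everywhere.

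There are countably many pairs $C,C'$. So for almost every $s$, the function $\one_A(s,\cdot)$ has the same mean on all rational boxes, and by Lebesgue's differentiation theorem it is constant almost everywhere. Thus $A$ is an almost cylinder.

(c) Let $R(y)$ rotate $\R^2$ by an angle equal to the first coordinate of $y$, and put $h(s,y)=(R(y)s,y)$. Given the whole process $(y_t)$, the vectors $R(y_t)s_t$ are independent standard Gaussians. So the process $(h(z_t))$ has the same law as $(z_t)$. The model with this latent law and $\hat g=g\circ h^{-1}$ is therefore an estimated model satisfying A1. Its stationary block $R(y)s$ depends on $y$.
\end{proof}

\end{document}
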